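\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Revenue guarantees in pay-to-bid auctions with concealed bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Kakhbod's pay-to-bid auction with re-entry, the stationary equilibrium raises revenue that is exponential in the value $v$ of the object when bidders have a constant risk-loving coefficient $a>0$. We ask how much of this revenue the seller can secure in \emph{every} symmetric equilibrium if he conceals the bids, announcing only whether a round had no bid, one bid, or several. Let $M=(1-e^{-av})/a$, with $M=v$ for risk neutral bidders. With $n\ge3$ bidders and a fee of at most $M/(2n^2)$, every symmetric Nash equilibrium raises at least $M/(8n^3)$. For three bidders and small fees, this is tight up to an absolute constant. For four or more bidders, any fixed $a>0$ and any fixed fee, we construct symmetric subgame perfect equilibria whose revenue stays bounded as $v\to\infty$. Concealment thus secures a fixed share of a valuable object from risk neutral bidders, but, in these cases, only a vanishing share from risk-loving ones.\\

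\noindent\textbf{Keywords:} Pay-to-bid auctions, risk-loving bidders, private strategies, revenue guarantees.\\

\noindent\textbf{JEL Classification:} C72, C73, D44
\end{abstract}

\section{Introduction}

A pay-to-bid auction earns its revenue from small fees, so it is profitable only if the bidders keep competing for a long time. Kakhbod \cite{K1,K2} studies a simple version. In each round, every bidder decides whether to pay a fee $c$ and bid. The first bidder to bid alone receives an object worth $v$. When the bidders have the risk-loving utility $u(x)=(e^{ax}-1)/a$, there is a stationary equilibrium with expected revenue $c\,u(v)/u(c)$. This exceeds $v$, increases with $a$, and grows exponentially in $v$. He also argues in favor of re-entry, that is, of letting a bidder skip a round and return.

\subsection{Re-entry, conventions, and concealment}

The uniqueness argument in \cite{K1} concerns profiles in which all bidders use a common bidding probability after each history. With re-entry, however, bidders who use the same \emph{strategy} can have different pasts and act on them. If two of three bidders bid, all three can treat the remaining one as the rightful winner. Such a convention ends the auction after a few bids.

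The seller's natural response is to conceal who bid and how many did. Each bidder still remembers her own actions, and these tell her something about the others. Someone who skips a round and sees no sale, for instance, knows that it was not the case that exactly one rival bid. The question is how much coordination this information allows.

\subsection{Contribution of the paper}

We call the infimum of expected revenue over symmetric Nash equilibria, with concealed bids, the seller's \emph{guarantee}. We compare it with
\[
M=-u(-v)=\frac{1-e^{-av}}{a},
\]
which lies between $\frac12\min\{v,1/a\}$ and $\min\{v,1/a\}$.

First, concealment helps. With $n\ge3$ bidders and $c\le M/(2n^2)$, the guarantee is at least $M/(8n^3)$ (Theorem \ref{lower}). This bound does not shrink with the fee.

Second, for three bidders and small fees, the guarantee is at most an absolute constant times $M$ (Theorem \ref{three}). It therefore has order $\min\{v,1/a\}$, uniformly in $v$, $a$ and $c$. In the equilibrium we construct, the bidders sort themselves into three distinct roles, although nobody observes another's action.

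Third, for every $n\ge4$, $a>0$ and $c>0$, the guarantee is bounded in $v$ (Theorem \ref{many}). For these $n$ we do not obtain the sharp dependence on $a$ and $c$.

These results limit how far the revenue conclusions of \cite{K1} can be strengthened. In the stationary equilibrium, the seller gains from the bidders' love of risk. A seller who has a valuable object and plans for the worst symmetric equilibrium would rather face risk neutral bidders.

\subsection{Organization of the paper}

Section \ref{model} gives the model and Section \ref{related} reviews earlier work. Section \ref{prop} states the results and explains the ideas behind them. Section \ref{con} concludes. The proofs are in the Appendix.

\section{The Model}\label{model}

There are $n\ge3$ bidders and one object of commonly known value $v$. In rounds $t=1,2,\dots$, the bidders simultaneously choose to \emph{bid} or to \emph{skip}. A bid costs $c\in(0,v)$, which is paid to the seller. If exactly one bidder bids, she wins and the game ends. Otherwise all $n$ bidders go on to the next round. A round with no bid is \emph{idle}, and a round with two or more bids is a \emph{collision}.

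Revenue is the sum of the fees. We set the sale price to zero. With a sale price $s$, all statements hold for the fee revenue after replacing $v$ by $v-s$.

\begin{Assumption}[Concealed Bids]\label{conceal}
A bidder observes her own actions, and whether each round was idle, a sale, or a collision. She observes nothing else.
\end{Assumption}

In \cite{K1} an idle round is replayed. Assumption \ref{conceal} thus tells the bidders only whether to replay, to stop, or to proceed. We count a replay as a new round.

A strategy maps a bidder's observations to a probability of bidding. Bidders randomize independently and have no correlating device. A profile is \emph{symmetric} if all bidders use the same strategy. As in \cite{K1}, we leave asymmetric equilibria aside. They give no useful guarantee, since one bidder may always bid while the others never do.

We write $\underline R$ for the guarantee, and SSPE for symmetric subgame perfect equilibrium. Our lower bound covers all symmetric Nash equilibria, and our examples are SSPE.

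\section{Related work}\label{related}

The model and its stationary equilibrium are due to Kakhbod \cite{K1,K2}. Other models of pay-to-bid auctions have a standing leader who wins if nobody challenges her \cite{Aug,BMZ,Hin,PPT}. Among these, \cite{PPT} emphasizes love of risk and \cite{BMZ} studies asymmetric information about the parameters. \O degaard and Zheng \cite{OZ} show that a third bidder in the dollar auction allows equilibria in which all bidders keep some surplus. Nikolova, Pountourakis and Yang \cite{NPY} design optimal mechanisms with bounded payments for the same utility function. Our question differs from these: the auction is fixed, the actions are hidden, and we consider the worst symmetric equilibrium. We know of no earlier bounds for it.

Breaking symmetry through observed play is an established idea; see Crawford and Haller \cite{CH}, Bhaskar \cite{Bha}, Kuzmics, Palfrey and Rogers \cite{KPR}, and Cigler and Faltings \cite{CF}. The convention in Section \ref{public} is an instance of it. Kandori and Obara \cite{KO} show that, under imperfect monitoring, players can gain by conditioning on their own hidden actions. Our constructions use such private strategies, together with the promised-value method of Abreu, Pearce and Stacchetti \cite{APS}.

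In contention resolution, Assumption \ref{conceal} is known as ternary feedback. Fiat, Mansour and Nadav \cite{FMN} give an equilibrium protocol for this feedback when transmissions are free. Christodoulou, Ligett and Pyrga \cite{CLP} allow transmission costs, and their main protocol uses the number of colliding players. In those games every player is to be served and cares about delay, whereas here there is one prize and waiting is free. The player who transmits persistently is a familiar deviation in that literature, and we use her in our lower bound. Neely \cite{Nee} studies the time to the first success for cooperative users who observe the number of transmitters.

The counting step in our lower bound is the Moon--Moser argument that de Caen \cite{dC} used for Tur\'an numbers of hypergraphs.

\section{Properties of the Game}\label{prop}

\subsection{The utility function}

Bidders have utility $u(x)=(e^{ax}-1)/a$, where $a\ge0$ is $-\rho$ in the notation of \cite{K1}. For $a=0$ we set $u(x)=x$ and $M=v$. Initial wealth does not affect preferences, and there is no time discounting. Put
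\[
\delta=e^{-ac},\qquad \eps=1-\delta,\qquad \lambda=\frac{u(c)}{u(v)}.
\]
Since $u(-Nc)=-\delta u(c)\sum_{j=1}^N\delta^{j-1}$ and $u(v-Nc)=u(-Nc)+\delta^Nu(v)$, the utility of a bidder who bids $N\le\infty$ times is $\delta u(v)$ times
\begin{equation}\label{payoff}
\sum_{j=1}^{N}\delta^{j-1}\bigl(\one\{\text{her $j$th bid wins}\}-\lambda\bigr).
\end{equation}
From now on, \emph{payoff} means \eqref{payoff}.

A bid therefore has two costs. One is the charge $\lambda$, which vanishes as $v$ grows. The other is that all later payoffs are multiplied by $\delta$, which does not depend on $v$. A risk-loving bidder with good prospects thus finds bidding expensive even when the object is very valuable. Both of our constructions rest on this.

\subsection{Equilibrium analysis}

If everyone skips each round with probability $\lambda^{1/(n-1)}$, then every bid wins with probability $\lambda$. This is the stationary equilibrium of \cite{K1}. It remains an SSPE when bids are concealed, and its revenue is $c/\lambda\le u(v)$. The next two theorems give equilibria with far less revenue when $v$ is large.

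\begin{Theorem}\label{three}
There are absolute constants $\eps_0>0$ and $C<\infty$ with the following property. If $n=3$, $a\ge0$ and $ac\le\eps_0$, then for every $v>c$ there is an SSPE with expected revenue at most $CM$.
\end{Theorem}
\begin{proof} See Appendix. \end{proof}

The construction opens with three phases. Each bidder secretly picks one phase and a round in it, and skips from that round to the end of the phase. If every round is a collision, the three bidders must have picked different phases, and they all know it. They then use these roles to share the chance of winning. A bidder would like to bid through all three phases and keep every role open, so we add a stage that makes this too costly.

With more bidders, surviving these phases no longer implies that the roles are distinct. We need a different construction.

\begin{Theorem}\label{many}
For every $n\ge4$, $a>0$ and $c>0$ there is a constant $C(n,a,c)<\infty$ such that, for every $v>c$, some SSPE has expected revenue at most $C(n,a,c)$.
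\end{Theorem}
\begin{proof} See Appendix. \end{proof}

Here play repeats a finite cycle. In some rounds, the only bidders who skip are those whose own histories make them pessimistic about winning that round. The others then earn a rent by bidding. We arrange for this rent to sustain a positive payoff, and a positive chance of a sale in each cycle, even as $\lambda\to0$.

\subsection{Revenue analysis}

\begin{Theorem}\label{lower}
Let $n\ge3$, $a\ge0$ and $c\le M/(2n^2)$. Then every symmetric Nash equilibrium has expected revenue at least $M/(8n^3)$. The same holds if bidders cannot distinguish idle rounds from collisions.
\end{Theorem}
\begin{proof} See Appendix. \end{proof}

A bidder who bids in every round makes all announcements uninformative, and she wins as soon as her rivals skip together. We show that if a symmetric profile is almost sure to end the auction quickly, she wins with probability noticeably above $1/n$. In equilibrium this must be expensive for her, so the auction must sometimes last long.

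The three theorems give the following.

\begin{Corollary}
If $n=3$, $a\ge 0$ and $c\le\min\{\eps_0,1/18\}\,M$, then $M/216\le\underline R\le CM$.
\end{Corollary}

\begin{Corollary}
Fix $n\ge3$, $a$ and $c$, with $ac\le\eps_0$ if $n=3$, and let $v\to\infty$.
\begin{itemize}
\item[I.] If $a=0$, then $\liminf\underline R/v\ge1/(8n^3)$.
\item[II.] If $a>0$, then $\underline R$ is bounded, although the stationary revenue grows like $e^{av}$.
\end{itemize}
\end{Corollary}

\subsection{With concealment vs.\ Without concealment}\label{public}

Theorem \ref{lower} needs concealment, as the convention from the Introduction shows. Let $n=3$ and $\lambda\le1/4$, and make bids public. Each bidder skips with probability $q$. After zero or three bids, play starts over. After exactly two bids, the bidder who skipped bids from then on and the others never do. Indifference requires
\[
\frac{q^2-\lambda}{1-\delta(1-q)^2}=\frac{(1-\lambda)(1-q)}{1+q}.
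\]
The left side is the smaller one at $q=1/4$ and the larger one at $q=3/4$, so there is a root in between. Each attempt then uses at most three bids and leads to a sale with probability $3q(1-q)\ge9/16$. Revenue is below $6c$, which vanishes with the fee.

\section{Conclusion}\label{con}

For small fees, concealing the bids gives the seller a guarantee over symmetric equilibria that does not depend on the fee. With three bidders its order is $\min\{v,1/a\}$. With four or more risk-loving bidders it is again bounded in $v$. We have not optimized the constants, and our $C$ is very large.

Two questions remain open. One is the exact order of the guarantee for $n\ge4$, including its dependence on $n$. The other is whether the seller gains by also hiding idle rounds. Theorem \ref{lower} applies to that game, but both constructions use the announcement of idle rounds.

\newpage
\appendix
\noindent\textbf{\Large Appendix}\\

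\noindent\textit{Notation.} When $a>0$, put $\theta=\lambda/\eps=e^{ac}/(e^{av}-1)$. Then $k$ losing bids cost $\theta(1-\delta^k)$, and all payoffs lie in $[-\theta,1-\lambda]$.

Consider a finite run of rounds that stops early at a sale or an idle round. Within the run, a pure strategy is a \emph{plan}: the set $S$ of rounds that the bidder skips as long as only collisions occur. Fix the rivals' strategies, and use the following notation.
\begin{itemize}
\item $N_t$ is the number of rounds before $t$ that are not in $S$, and $N$ is the total number of rounds not in $S$.
\item $R_t$ is the probability that round $t$ is reached.
\item $h_t$ is the probability that round $t$ is reached and all rivals skip it.
\item $I$ is the continuation payoff after an idle round.
\item $W$ is the expected continuation payoff after the run, counted as zero when the run stops early.
\end{itemize}
By \eqref{payoff}, the plan earns
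\begin{equation}\label{plan}
U(S)=\sum_{t\notin S}\delta^{N_t}(h_t-\lambda R_t)+\sum_{t\in S}\delta^{N_t}Ih_t+\delta^NW.
\end{equation}
For any numbers $Q_1,Q_2,\dots,Q_{\rm end}$, where ``end'' is the index after the last round, telescoping gives
\begin{equation}\label{tele}
\delta^NQ_{\rm end}-Q_1=\sum_{t\notin S}\delta^{N_t}(\delta Q_{t+1}-Q_t)+\sum_{t\in S}\delta^{N_t}(Q_{t+1}-Q_t).
\end{equation}
Other notation is local to each proof. We use the following standard verification principle.

\begin{Lemma}\label{promise}
Let $a>0$. Suppose that a profile divides play into episodes with publicly known starts, and that behavior in an episode does not depend on private actions in earlier episodes. Attach to each start a promise in $[0,1]$ for each bidder. Suppose that in each episode, with the next promise taken as the continuation payoff, the prescribed strategy earns exactly the current promise and no strategy earns more. If the number of episodes is almost surely finite under the profile, then the profile is a Nash equilibrium from every start, with the promised payoffs.
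\end{Lemma}

\begin{proof}
By induction, the expected payoff from the first $j$ episodes, plus the discounted next promise, is at most the initial promise. Equality holds for the prescribed strategy. The promise term is nonnegative, and it tends to zero under the profile. Let $j\to\infty$ and apply bounded convergence.
\end{proof}

Since $n\ge3$, a bidder who took part in a collision cannot tell exactly who else did. Proper subgames therefore begin only after histories that consist entirely of idle rounds. In both constructions, such a history ends at the start of an episode. The equilibria given by Lemma \ref{promise} are thus subgame perfect.

\bigskip
\begin{proof}[\textbf{Proof of Theorem \ref{three}}]
We show that there is an absolute constant $\theta_0\in(0,1)$ such that, for $a>0$ and $\eps,\theta\le\theta_0$, some SSPE has expected length $O(1/\eps)$. All implied constants in this proof are absolute.

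This suffices, with $\eps_0=\theta_0$. Indeed, $ac\le\eps_0$ gives $ac/2\le\eps\le\theta_0$. If $\theta\le\theta_0$, then $e^{av}\ge2$, so $M\ge1/(2a)$, and the revenue is $O(c/\eps)=O(M)$. If $\theta>\theta_0$ or $a=0$, then $e^{av}\le1+e/\theta_0$. In that case the stationary equilibrium raises at most $u(v)=e^{av}M=O(M)$.

\medskip
\noindent\textbf{Step 1. An endgame for bidders with distinct roles.} Put $\phi=1/400$ and
\[
\mathcal B=\{V\in\mathbb R^3:\ V_1,V_2,V_3\ge\phi,\ \ V_1+V_2+V_3\le12\phi\}.
\]

\begin{Lemma}\label{endgame}
Let the three bidders have distinct roles, and let an idle round stop play with a continuation payoff in $[0,1/2]$. If $\eps$ and $\theta$ are small enough, then every $V\in\mathcal B$ is the payoff vector of a Nash equilibrium that has no idle round on its path and has expected length $O(1/\eps)$.
\end{Lemma}

\begin{proof}
Given the promise $V$, we define one episode and the next promise $V'$. Let $Z$ be a role with the largest promise, with ties broken in a fixed order, and let $X,Y$ be the others. Put $p=1/20$ if $V_Z\ge3\phi$, and $p=\phi/2$ otherwise. Let $k$ be the least integer with $\beta:=\delta^k\le1-p$, and put $\gamma=\theta(1-\beta)$.

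The episode has $k=O(1/\eps)$ rounds, and $Z$ bids in all of them. Bidder $X$ skips all of them with probability $p_X$, and otherwise bids in all of them. Bidder $Y$ does the same with probability $p_Y$. Define $V'$, $p_X$ and $p_Y$ by
\begin{align*}
V_X&=\beta V_X'-\gamma=(1-p_Y)V_X',\\
V_Y&=\beta V_Y'-\gamma=(1-p_X)V_Y',\\
V_Z&=p_Xp_Y(1-\lambda)+(1-p_Xp_Y)(\beta V_Z'-\gamma).
\end{align*}
As $\eps,\theta\to0$, uniformly in $V\in\mathcal B$, we have $p_X,p_Y\to p$ and
\[
V'\to\Bigl(\frac{V_X}{1-p},\ \frac{V_Y}{1-p},\ \frac{V_Z-p^2}{(1-p)(1-p^2)}\Bigr).
\]
The first two coordinates of this limit are at least $\phi/(1-p)$. The third is at least $2\phi$ if $p=1/20$, and at least $\phi(1-p/2)/(1-p)$ if $p=\phi/2$. In both cases the sum of the numerators is at most $11\phi$ and each denominator exceeds $0.94$. The limit thus lies inside $\mathcal B$ by a uniform margin, so $V'\in\mathcal B$ for small $\eps,\theta$.

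Bidder $X$ cannot win during the episode. Bidding throughout earns $V_X$. If she skips any round, she loses whenever $Y$ skips. She then earns at most $(1-p_Y)V'_X=V_X$, with equality if she skips every round. The same holds for $Y$.

If $Z$ skips any round, she loses whenever exactly one rival skips. She then earns at most
\[
p_Xp_Y(1-\lambda)+(1-p_X)(1-p_Y)V'_Z.
\]
This is less than $V_Z$ for small $\eps,\theta$, because $(1-p)^2<(1-p^2)(1-p)$.

Each episode ends in a sale with probability $p_Xp_Y$, which is bounded away from zero. Lemma \ref{promise} completes the proof.
\end{proof}

\noindent\textbf{Step 2. The strategy.} Put
\[
b=\frac{\phi}{10},\qquad w_0=\frac{4\phi b^2}{9},\qquad T=\Bigl\lceil\frac1{9\eps w_0}\Bigr\rceil.
\]
Let $k_0$ be the least integer with $\beta_0:=\delta^{k_0}\le b$. Note that $b^3<w_0/4$, and that $\delta^{3T}\ge e^{-1/w_0}$ for small $\eps$. An \emph{attempt} has three stages, and any idle round starts a new attempt.
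\begin{itemize}
\item[(i)] \emph{Sorting.} Rounds $1,\dots,3T$ form three phases of $T$ rounds. Each bidder draws one round, choosing $t$ with probability $d_t$. She skips from that round to the end of its phase, and bids in all other sorting rounds. That phase is her \emph{class}.
\item[(ii)] \emph{Holding.} There are three stretches of $k_0$ rounds, one for each class. A bidder skips the stretch of her class and bids in the other two.
\item[(iii)] \emph{Endgame.} With classes as roles, the bidders play the equilibrium of Lemma \ref{endgame} for a vector $V$ chosen below.
\end{itemize}
Two bidders of the same class both skip the last round of that phase. Hence conforming bidders who reach the holding stage have distinct classes.

\medskip
\noindent\textbf{Step 3. The probabilities.} The unknowns are $w\in[0.9w_0,1.1w_0]$ and $f_1,\dots,f_{3T}\in[0.99,1.01]$. Put $e_t=\eps wf_t$. Let $s_t$ be the square root of the sum of $e_{t'}$ over the rounds $t'\le t$ in the phase of $t$. Let $d_t=s_t$ in the first round of a phase, and $d_t=s_t-s_{t-1}$ otherwise. Let $\alpha_X$ be the last value of $s_t$ in phase $X$, and put $m_t=1-\sum_{t'<t}e_{t'}$.

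Once $\sum_X\alpha_X=1$, these numbers have the following meaning. A given rival skips round $t$ with probability $s_t$ and has class $X$ with probability $\alpha_X$. The two rivals first skip together in round $t$ with probability $e_t$, and have not done so before round $t$ with probability $m_t$.

Put $g_t=0$ in the last round of a phase, and $g_t=2s_td_{t+1}$ otherwise. Define
\begin{equation}\label{G}
G_1=w,\qquad G_{t+1}=G_t-w(e_t-g_t).
\end{equation}
We require
\begin{equation}\label{fix}
e_t=\eps G_{t+1}+\lambda m_t+w(e_t-g_t)\quad(1\le t\le3T),\qquad \sum_X\alpha_X=1.
\end{equation}

We have $e_1=d_1^2$ and $e_{t+1}=g_t+d_{t+1}^2$. Hence $d_t=O(\sqrt\eps)$ and
\[
\sum_{t'\le t}(e_{t'}-g_{t'})=\sum_{t'\le t}d_{t'}^2-g_t=O(\sqrt\eps).
\]
So $G_t=w(1+O(\sqrt\eps))$. Also $|e_t-g_t|\le1.01\eps w$ and $w<10^{-3}$. For small $\eps,\theta$, the right side of the $t$th equation in \eqref{fix}, divided by $\eps w$, therefore lies in $(0.99,1.01)$ throughout the box.

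Moreover, $\alpha_X^2/(T\eps w)\in[0.99,1.01]$ and $T\eps w_0\to1/9$. Thus $\sum_X\alpha_X<1$ when $w=0.9w_0$, and $\sum_X\alpha_X>1$ when $w=1.1w_0$.

The Poincar\'e--Miranda theorem \cite{Kul} states that a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$th coordinate is nonpositive on one of the two faces normal to the $i$th axis and nonnegative on the other. It gives a solution of \eqref{fix}, which we now fix. By \eqref{G} and \eqref{fix},
\begin{equation}\label{Gbid}
G_t=e_t-\lambda m_t+\delta G_{t+1}.
\end{equation}

\noindent\textbf{Step 4. The endgame payoffs.} For a round $t$ after phase $X$, let $\kappa_t^X$ be the probability that the rivals have not skipped together before $t$ and that one of them has class $X$. For all other $t$, put $\kappa_t^X=0$. Define
\[
D_1^X=0,\qquad \delta D_{t+1}^X=D_t^X+\lambda\kappa_t^X,\qquad F_X=G_{\rm end}-D_{\rm end}^X.
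\]
The sequence $D^X$ is nondecreasing, and $D^X_{\rm end}\le\theta\delta^{-3T}=O(\theta)$. By \eqref{tele}, every plan $S$ for the sorting stage satisfies
\begin{equation}\label{D}
\sum_{t\notin S}\delta^{N_t}\lambda\kappa_t^X\le\delta^ND_{\rm end}^X,
\end{equation}
with equality if $S$ is contained in phase $X$.

Writing $Y,Z$ for the other two classes, define $V_X$ by
\[
F_X=2\alpha_Y\alpha_Z\widehat V_X,\qquad \widehat V_X=\beta_0^2V_X-\theta(1-\beta_0^2).
\]
We have $\alpha_Y\alpha_Z/(T\eps w)\in[0.99,1.01]$. So for small $\eps,\theta$, each $V_X$ is within two percent of $9w_0/(2b^2)=2\phi$, and $V\in\mathcal B$.

\medskip
\noindent\textbf{Step 5. Incentives.} We treat each attempt as an episode with promise $w$. Consider any pure strategy for one attempt. Let $S$ be its plan for the sorting stage, and let $U$ be its payoff.

Put $\sigma_t=s_\tau$ if $\tau$ is the last round of $S$ before $t$ in the same phase, and $\sigma_t=0$ if there is no such round. For both rivals to skip round $t$ with that round reached, they must both start skipping after $\tau$, and the later of them must start at $t$. Thus
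\[
h_t=(s_t-\sigma_t)^2-(s_t-d_t-\sigma_t)^2=e_t-2\sigma_td_t.
\]
Write $R_t=m_t-\kappa_t$. Here $\kappa_t$ is the probability that the rivals have not skipped together before $t$, but one of them has skipped an earlier round of $S$. Combining \eqref{plan}, \eqref{tele}, \eqref{G} and \eqref{Gbid},
\[
U-w=\sum_{t\notin S}\delta^{N_t}(\lambda\kappa_t-2\sigma_td_t)+w\sum_{t\in S}\delta^{N_t}(g_t-2\sigma_td_t)+\delta^N(W-G_{\rm end}).
\]
If $t\in S$ and $g_t>0$, then $g_t=2\sigma_{t+1}d_{t+1}$ and $N_{t+1}=N_t$. Hence $\sum_{t\in S}\delta^{N_t}g_t\le\sum_t2\delta^{N_t}\sigma_td_t$, and so
\begin{equation}\label{key}
U-w\le\sum_{t\notin S}\delta^{N_t}\bigl(\lambda\kappa_t-2(1-w)\sigma_td_t\bigr)+\delta^N(W-G_{\rm end}).
\end{equation}

\emph{Prescribed strategies.} For a prescribed strategy of class $X$, we have $\sigma_t>0$ only if $t-1\in S$, so \eqref{key} is an equality. In each round in which she bids, $\sigma_t=0$ and $\kappa_t=\kappa_t^X$. Also $W=F_X$. Equality in \eqref{D} now gives $U=w$.

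For the remaining cases, note that the rivals never skip together in the holding stage. A deviator therefore cannot win there, and no round there is idle.

\emph{Strategies that bid in every holding round.} Here $W\le\beta_0^3<w_0/4$, while $G_{\rm end}\ge3w_0/4$. So \eqref{key} gives $U-w\le\theta-\delta^{3T}w_0/2$, which is negative for small $\theta$.

\emph{Strategies that skip a holding round.} Suppose that the round is in the stretch of class $X$. Let $z_Y=s_\tau$, where $\tau$ is the last round of $S$ in phase $Y$, and let $z_Y=0$ if there is none. Define $z_Z$ in the same way, and put $z=z_Y+z_Z$.

If a rival has class $X$, the deviator earns at most zero after sorting. She reaches the holding stage against classes $Y$ and $Z$ with probability $2(\alpha_Y-z_Y)(\alpha_Z-z_Z)$. She then loses unless she bids in all $2k_0$ rounds of their stretches, so by Lemma \ref{endgame} she earns at most $\widehat V_X$. Therefore
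\[
W\le F_X\Bigl(1-\frac{z_Y}{\alpha_Y}\Bigr)\Bigl(1-\frac{z_Z}{\alpha_Z}\Bigr)\le F_X\Bigl(1-\frac z2\Bigr).
\]
A union bound gives $\kappa_t\le2z+2\sigma_t+\kappa_t^X$. The first term covers her skips in phases $Y$ and $Z$. The other two cover her skips in phase $X$, for $t$ in that phase and after it, respectively. Moreover, $d_t\ge e_t/2$, so $(1-w)d_t\ge\theta\eps=\lambda$ for small $\theta$. Substituting into \eqref{key} and using \eqref{D},
\[
U-w\le2\theta z+\delta^N(W-F_X)\le z\Bigl(2\theta-\tfrac12\delta^{3T}F_X\Bigr)\le0
\]
for small $\theta$.

\medskip
\noindent\textbf{Step 6. Length.} An attempt has expected length $O(1/\eps)$. With probability $6\alpha_1\alpha_2\alpha_3>1/5$ the classes are distinct, and the attempt is the last one. By Lemma \ref{promise} the profile is an SSPE, and its expected length is $O(1/\eps)$.
\end{proof}

\bigskip
\begin{proof}[\textbf{Proof of Theorem \ref{many}}]
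Fix $r=n-1\ge3$ and $\delta\in(0,1)$. It suffices to find $\lambda_0>0$ and equilibria of uniformly bounded expected length for $0<\lambda\le\lambda_0$. For larger $\lambda$, the stationary equilibrium raises at most $c/\lambda_0$.

\medskip
\noindent\textbf{Step 1. The block.} A \emph{block} consists of \emph{hub rounds} $1,\dots,T$, then \emph{leaf rounds} $L_1,\dots,L_d$, then \emph{prize rounds} $P_1,\dots,P_d$. It stops at a sale, at an idle round, or after $P_d$. In the last two cases the continuation payoff is $\eta^r$, where $\eta>0$ is small. Write $\lambda=\mu\eta^r$ and $H_t=\{t,\dots,T\}$.

The strategy is described by numbers $0=s_0<s_1<\dots<s_T$, $0<y_j<z_j$ and $x_j>0$, with $\sum_jx_j<s_T$. A bidder draws her plan as follows.
\begin{itemize}
\item With probability $\eta(s_t-s_{t-1})$ she is a \emph{hub bidder} and skips $H_t$. She also skips at most one prize round, choosing $P_j$ with conditional probability $x_j/s_T$.
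\item With probability $\eta z_j$ she is a \emph{leaf-$j$ bidder} and skips $L_j$. She also skips $P_j$ with conditional probability $y_j/z_j$.
\item Otherwise she skips nothing.
\end{itemize}
Put
\begin{gather*}
e_t=s_t^r-s_{t-1}^r,\qquad f_j=(x_j+y_j)^r-x_j^r-y_j^r,\\
\pi_j=rx_jy_j^{r-1},\qquad \chi_j=rx_j^{r-1}y_j.
\end{gather*}
Take any plan $S$. Let $\tau$ be its last hub round before the round under consideration, with $\tau=0$ if there is none. Then $\bar h=h/\eta^r$ is given by
\begin{align}
\bar h_t&=e_t-rs_\tau^{r-1}(s_t-s_{t-1})\qquad(t\le T),\notag\\
\bar h_{L_j}&=z_j^r,\label{haz}\\
\bar h_{P_j}&=f_j-\pi_j\one\{L_j\in S\}-\chi_j(s_\tau/s_T)^{r-1}.\notag
\end{align}
In each line, the first term counts the cases in which the rivals all skip together for the first time. The subtracted terms count those among them in which exactly $r-1$ rivals skipped an earlier round of $S$, so that the remaining rival has already won. The two subtracted events in the last line are disjoint because $r\ge3$.

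By \eqref{plan}, $\Phi(S)=U(S)/\eta^r$ extends smoothly to $\eta=0$ as a function of $\eta$, $\mu$ and the strategy parameters. At $\eta=\mu=0$,
\begin{equation}\label{limit}
\Phi(S)=\sum_{t\notin S}\delta^{N_t}\bar h_t+\delta^N,
\end{equation}
where $t$ ranges over all rounds of the block.

\medskip
\noindent\textbf{Step 2. Parameters at $\eta=\mu=0$.} Set $G_{d+1}=1$. For $j=d,\dots,1$, define $x_j$, $y_j$ and $G_j$ by
\begin{equation}\label{xy}
f_j-\pi_j=\eps G_{j+1},\qquad f_j-\chi_j=\eps,\qquad G_j=G_{j+1}+\pi_j.
\end{equation}
To see that this is possible, note that the left sides of the first two equations are the sums of $\binom rkx_j^ky_j^{r-k}$ over $2\le k\le r-1$ and over $1\le k\le r-2$. Their ratio is $1$ at $x_j=y_j$ and tends to infinity with $x_j/y_j$. The derivative of its logarithm with respect to $\log(x_j/y_j)$ is the difference between the two weighted means of $k$. This is positive, since the first sum omits the smallest index in $\{1,\dots,r-1\}$ and the second omits the largest.

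Both sums are homogeneous of degree $r$. Hence there is a unique positive solution, it has $x_j\ge y_j$, and the Jacobian of the two sums in $(x_j,y_j)$ is nonsingular.

We have $\pi_j\le f_j-\chi_j=\eps$. Also, $\pi_j$ is a fixed positive continuous function of $G_{j+1}$. So $\Pi:=\sum_j\pi_j=G_1-1$ tends to infinity with $d$. Fix $d\ge2$ such that
\[
\Pi>1\qquad\text{and}\qquad d\delta^{d-1}<\tfrac12.
\]
Set $K_{d+1}=G_1$, and define
\[
K_j=K_{j+1}-\delta^{d-1}\pi_j,\qquad z_j^r=K_j-\delta K_{j+1},\qquad A=K_1-\delta^d\Pi.
\]
Then $K_j\ge1$, and
\[
z_j^r=\eps K_{j+1}-\delta^{d-1}\pi_j>\eps/2>\pi_j/r\ge y_j^r.
\]
Moreover,
\begin{equation}\label{gain}
A=1+(1-\delta^{d-1}-\delta^d)\Pi>1.
\end{equation}
Finally, put $e_t=\eps A$ for $t<T$, and $e_T=A-\delta K_1=\eps K_1-\delta^d\Pi$. The latter is positive because $\Pi\le d\eps$. Fix $T$ so large that $s_T>\sum_jx_j$.

\medskip
\noindent\textbf{Step 3. Best plans at $\eta=\mu=0$.} If $Q_1=A$ and $Q_{\rm end}=1$, then \eqref{tele} and \eqref{limit} give
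\[
\Phi(S)-A=\sum_t\delta^{N_t}\Delta_t,\qquad
\Delta_t=\begin{cases}\bar h_t+\delta Q_{t+1}-Q_t,&t\notin S,\\ Q_{t+1}-Q_t,&t\in S.\end{cases}
\]

\emph{Case $T\notin S$.} Take $Q=A$ in hub rounds, $Q=K_j$ at $L_j$, and $Q=G_j$ at $P_j$. The values of $\Delta$ are
\[
\begin{array}{c|c|c}
&\text{bid}&\text{skip}\\ \hline
\text{hub round }t&\bar h_t-e_t&0\\
L_j&0&\delta^{d-1}\pi_j\\
P_j&\bar h_{P_j}-f_j&-\pi_j
\end{array}
\]
The only positive terms come from skipping some $L_j$. In that case $\Delta_{P_j}\le-\pi_j$ by \eqref{haz}. There are $d-1$ rounds strictly between $L_j$ and $P_j$, so $N_{P_j}\le N_{L_j}+d-1$. The two weighted terms therefore sum to at most zero, and $\Phi(S)\le A$.

Equality holds exactly when no hub round is skipped, $P_j$ is skipped only if $L_j$ is, and nothing is skipped strictly between a skipped $L_j$ and $P_j$. That is, it holds exactly for $S=\emptyset$, $\{L_j\}$ and $\{L_j,P_j\}$.

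\emph{Case $T\in S$.} Take $Q=A$ in hub rounds, $Q=K_j-\delta^{d+1-j}\Pi$ at $L_j$, and $Q=1$ in prize rounds. The values of $\Delta$ are now
\[
\begin{array}{c|c|c}
&\text{bid}&\text{skip}\\ \hline
\text{hub round }t&\bar h_t-e_t&0\\
L_j&0&\delta^{d-1}\pi_j-\eps\delta^{d-j}\Pi\\
P_j&-\pi_j\one\{L_j\in S\}&0
\end{array}
\]
The term for skipping $L_j$ is negative, since $\pi_j\le\eps<\eps\Pi$. The term for a bid in a hub round is negative if an earlier round was skipped, and zero otherwise. Thus $\Phi(S)\le A$, with equality exactly for $S=H_t\cup E$, where $E$ is any set of prize rounds.

\medskip
\noindent\textbf{Step 4. Perturbation.} Consider the following $T+3d$ equations, in the order given:
\begin{align*}
&\Phi(\{T,P_j\})=\Phi(\{T\}),\quad \Phi(\{L_j,P_j\})=\Phi(\{L_j\})&&(j=d,\dots,1),\\
&\Phi(\{L_j\})=\Phi(\emptyset)&&(j=d,\dots,1),\\
&\Phi(H_t)=\Phi(\emptyset)&&(t=T,\dots,1).
\end{align*}
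Pair them with the unknowns $(x_j,y_j)$, $z_j^r$ and $e_t$, respectively. By Step 3, they hold at $\eta=\mu=0$ for the parameters of Step 2.

At $\eta=\mu=0$, equations \eqref{haz} and \eqref{limit} show that each difference involves only its own unknowns and those earlier in the list. The Jacobian is thus block triangular. Its $2\times2$ diagonal blocks are the nonsingular Jacobians of Step 2, up to the order and nonzero scaling of the rows. Its other diagonal entries are powers of $\delta$, up to sign. The implicit function theorem gives a solution that is continuous in $(\eta,\mu)$ near $(0,0)$. For small $\eta>0$ and small $\mu$, it defines a probability distribution over plans.

Every plan $H_t$ reaches $L_1$ on the same event, namely that at least two rivals are not hub bidders. So the equation for $\{T,P_j\}$ also gives $\Phi(H_t\cup\{P_j\})=\Phi(H_t)$. All prescribed plans therefore earn the same payoff. The plans that were strictly worse in Step 3 remain so near $(0,0)$.

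It remains to treat $H_t\cup E$ with $|E|\ge2$. Take $\mu=0$ and a small $\eta>0$. Let $\alpha_j$ be the probability that this plan reaches $P_1$ and all rivals plan to skip $P_j$. Let $\beta_j$ be the probability that it reaches $P_1$ and exactly $r-1$ rivals plan to skip $P_j$. These $2d$ events are disjoint, because a rival skips at most one prize round and $2(r-1)>r$. Also $\beta_j>0$: take one rival with the empty plan, one hub rival who skips $P_j$, and $r-2$ rivals with the plan $\{L_j,P_j\}$.

By disjointness, $h_{P_j}=\alpha_j$ for every $E$, and skipping $E$ lowers $W$ by $\eta^r\sum_{j\in E}\beta_j$. Let $Y_{d+1}$ be the value of $W$ for $E=\emptyset$, and put $Y_j=\alpha_j+\delta Y_{j+1}$. Indifference between $H_t$ and $H_t\cup\{P_j\}$ says that
\[
\eta^r\alpha_j+Y_{j+1}-Y_j=\delta^{d-j}\eta^r\beta_j.
\]
Telescoping $Y$ over the prize rounds now gives
\[
U(H_t\cup E)-U(H_t)=\eta^r\sum_{j\in E}\beta_j\bigl(\delta^{N_{P_j}+d-j}-\delta^N\bigr).
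\]
For $j\in E$ we have $N\le N_{P_j}+d-j$, and the inequality is strict unless $j$ is the last element of $E$. The difference is thus negative when $|E|\ge2$.

Consequently there is $\eta_0>0$ such that, for $\lambda=0$ and $0<\eta\le\eta_0$, every plan that is not prescribed is strictly worse than the prescribed ones. There are finitely many plans. So for any fixed $\eta_1\in(0,\eta_0)$, the same holds for all $\eta\in[\eta_1,\eta_0]$ once $\lambda$ is small enough.

Write $B(\eta,\lambda)=U(\emptyset)$ for the value of the block. It is continuous, and $B(\eta,0)/\eta^r\to A$ as $\eta\to0$. We take $\eta_0$ small enough that $0<B(\eta,0)<1/n$ on $(0,\eta_0]$.

\medskip
\noindent\textbf{Step 5. Closing the cycle.} By \eqref{gain}, for small $\eta$ the block is worth more than its continuation. We remove the excess with \emph{waiting rounds}. In a waiting round, everyone skips with probability $q$, and play moves on unless there is a sale.

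Let the next promise be $w\in(0,1/n]$, and let $\lambda<1/2$. Bidding earns $q^r-\lambda+\delta(1-q^r)w$, and skipping earns $(1-rq^{r-1}(1-q))w$. These agree when
\[
\bigl(1-(r+\delta)w\bigr)q^r+rwq^{r-1}=\eps w+\lambda.
\]
The left side increases in $q$ from $0$ to $1-\delta w>\eps w+\lambda$. So there is a unique root $q\in(0,1)$, and it is continuous in $(w,\lambda)$. Let $\psi_\lambda(w)\in(0,w)$ be the resulting payoff. The iterates of $\psi_0$ tend to zero, since $\psi_0$ is continuous and has no positive fixed point. Also $\psi_0(w)/w\to1$ as $w\to0$, since then $q\to0$.

Choose $m$ such that the $m$th iterate satisfies $\psi_0^m(B(\eta_0,0))<\eta_0^r$. Since $A>1$, we can then choose $\eta_1\in(0,\eta_0)$ with $\psi_0^m(B(\eta_1,0))>\eta_1^r$. For all $\lambda$ below some $\lambda_0>0$, both inequalities persist and Step 4 applies on $[\eta_1,\eta_0]$. The intermediate value theorem gives $\eta\in[\eta_1,\eta_0]$ with
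\[
\psi_\lambda^m(B(\eta,\lambda))=\eta^r.
\]

The bidders repeat a cycle of $m$ waiting rounds followed by one block, and they start a new cycle whenever the block stops without a sale. Treat each waiting round and each block as an episode. The last display shows that the promises are consistent.

A cycle has at most $m+T+2d$ rounds. It ends in a sale with probability at least $n(\eta s_1)^r(1-\eta s_1)$, the probability of a sole bid in the first hub round. This is bounded away from zero uniformly in $\lambda\le\lambda_0$. By Lemma \ref{promise} the profile is an SSPE, and its expected length is bounded independently of $\lambda$.
\end{proof}

\bigskip
\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Fix a symmetric Nash equilibrium, and put $t=\lfloor M/(2n^2c)\rfloor\ge1$. Then
\[
\frac{M}{4n^2}\le tc\le\frac{M}{2n^2}.
\]
Let $S_i\subseteq\{1,\dots,t\}$ be the random set of rounds that bidder $i$ skips if all earlier rounds are collisions. The sets $S_1,\dots,S_n$ are independent and identically distributed, whether or not idle rounds are announced. Let $E_i$ be the event that $\bigcap_{j\ne i}S_j\neq\emptyset$, and let $\omega$ be its probability.

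\medskip
\noindent\textbf{Step 1. Persistent bidding.} By \eqref{payoff}, a bidder's equilibrium payoff is at most her probability of winning, which is at most $1/n$. Suppose that bidder $i$ instead bids in each of the first $t$ rounds and never afterwards. Each of these rounds is a collision until she wins, so she wins exactly on $E_i$. Therefore
\[
\delta^{t-1}\omega-\lambda\sum_{j=0}^{t-1}\delta^j\le\frac1n.
\]
We have $\lambda\sum_{j=0}^{t-1}\delta^{-j}=u(tc)/u(v)$, $\delta^{1-t}\le1+a\,u(tc)$, and $a+1/u(v)=1/M$. Hence $\omega\le1/n+u(tc)/M$. Since $aM\le1$,
\[
u(tc)\le tc\,e^{atc}\le\frac{M}{2n^2}\,e^{1/(2n^2)}\le\frac{M}{2n(n-1)}.
\]
Thus
\begin{equation}\label{omega}
\omega\le\frac1n+\frac1{2n(n-1)}.
\end{equation}

\noindent\textbf{Step 2. Counting.} Given $S_3,\dots,S_n$, the event $E_1$ depends only on $S_2$, and $E_2$ depends in the same way on $S_1$. The two events are thus conditionally independent, with equal conditional probabilities. Jensen's inequality gives $\Pr(E_1\cap E_2)\ge\omega^2$.

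Let $Y$ be the number of events $E_i$ that occur. Then $\mathbb E[Y]=n\omega$ and $\mathbb E[Y(Y-1)]\ge n(n-1)\omega^2$. Since $\one\{Y=0\}\ge(Y-1)(Y-n)/n$,
\[
\Pr(Y=0)\ge1-n\omega+(n-1)\omega^2=(1-\omega)\bigl(1-(n-1)\omega\bigr)\ge\frac12\cdot\frac1{2n},
\]
where the last step uses \eqref{omega}.

When $Y=0$, each of the first $t$ rounds lies outside at least two of the sets $S_i$. By induction on the round, equilibrium play then has a collision in each of them, and the seller collects at least $2tc$. Expected revenue is therefore at least $2tc/(4n)\ge M/(8n^3)$.
\end{proof}

\end{document}
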